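# Developing Resource Pools That Affect One Another's Costs

Claude

*Autonomous unpublished manuscript*

## Introduction

A resource is to be supplied from several pools, and work done in one pool changes the cost of work in the others. Wells share a pipeline, and one technology teaches something useful to the next. In what order should the pools be developed?

For independent pools and constant demand, Weitzman [11] gave the answer. Convert each possible run of extraction into its equivalent stationary cost, and start with the cheapest. He allowed a "pool" to be a whole field or region. But a region consists of interacting deposits, and it is not evident that it can be summarized by one cost schedule. He also left open what can be said when demand or interest rates vary.

This paper determines which interactions the rule tolerates and how much it can lose otherwise. Under certainty and constant demand, with discount factor $\alpha$, the decisive condition is *reciprocity*: the saving one unit confers on another must be at least $\alpha$ times the saving it would receive in the reverse order. Once runs may cross between pools, the rule is optimal for every specification of the pools' own costs if and only if this condition holds. The same condition is necessary and sufficient for a region always to behave like a single pool. Certainty matters here: given any nonzero reciprocal spillover, one dry-hole risk defeats the rule for suitable own costs.

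Suppose next only that costs and spillovers are nonnegative, and that demand can be met forever. For any discount weights decreasing strictly to zero, the natural version of the rule costs at most $R=3.146\ldots$ times the optimum, where $R=2+\ln R$. No smaller constant is valid, even for two independent pools facing growing demand.

Several earlier results are close. For independent projects under uncertainty there is the theorem of Gittins and Jones [5], and Gittins [4] calls the general rule *forwards induction*. Sidney [9] proved a decomposition theorem for precedence constraints, which Glazebrook and Gittins [6] extended to discounted costs. Fokkink, Lidbetter and Végh [3] extended it to submodular set functions. Whittle [12] gave a condition on a project's optimal policies under which it acts as a single bandit arm. What is added here is an exact condition on the cost coefficients themselves, which need not derive from any set function.

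As for losses, ranking projects by annual cost is a familiar heuristic in capacity planning, known to be inexact for general demand [1]. When costs derive from a subadditive set function, Happach, Hellerstein and Lidbetter [7], building on [2], obtain a factor of 4 for a related rule that does not discount within a run. For indivisible independent projects, a more elaborate algorithm comes arbitrarily close to the optimum [8]. Our constant is the exact worst case of the stationary cost rule itself.

## The Model

There are finitely many pools. Each is a finite or infinite sequence of *units*, to be extracted in order. Further precedence constraints between pools are allowed, provided that the result is a partial order in which every unit has finitely many predecessors.

A *state* $S$ is a finite set of units containing the predecessors of its members. A unit $x\notin S$ is *available* if $S+x=S\cup\{x\}$ is a state. Extracting it costs $F(x\mid S)$. Costs are bounded but otherwise arbitrary.

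If distinct units $x$ and $y$ are both available at $S$, the *spillover* from $x$ to $y$ is the saving

$$s_S(x,y)=F(y\mid S)-F(y\mid S+x). \tag{1}$$

Two such units lie in different pools. Conditions on spillovers therefore leave the shape of each pool's own cost curve free. Pools, or groups of pools, are *independent* if there are no spillovers or precedence constraints between them.

One unit is extracted per period, and the discount factor is $\alpha\in(0,1)$. A *program* at $S$ is a nonempty feasible sequence $x_0,x_1,\ldots$, finite or infinite, starting from $S$. Write $S_j=S\cup\{x_0,\ldots,x_{j-1}\}$. A *policy* is a program from the initial state that continues as long as any unit remains. The problem is to find a policy minimizing $\sum_j\alpha^jF(x_j\mid S_j)$.

The equivalent stationary cost of a program $P$, and the implicit cost of a state, are

$$\Psi(P)=\frac{\sum_j\alpha^jF(x_j\mid S_j)}{\sum_j\alpha^j},\qquad \Phi(S)=\min_{P\text{ at }S}\Psi(P). \tag{2}$$

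(The minimum exists. Viewed as possibly terminated sequences of pool labels, programs form a compact set on which $\Psi$ is continuous.)

A policy *obeys the rule* if it can be cut into consecutive *blocks*, each a program attaining $\Phi$ at the state where it begins.

Programs must be allowed to cross between pools. Suppose that two one-unit deposits need the same road, costing 10, and nothing else, while a backstop costs 6 per unit. Neither deposit is attractive alone. With $\alpha=0.9$, the two together have stationary cost $10/1.9<6$.

Finally, we must say what is meant by every specification of own costs. A *variant* of a system is obtained by any of the following changes:

- starting from any state, and closing pools at chosen depths, consistently with precedence;
- adding to each unit's cost a constant specific to that unit, the constants being bounded;
- inserting into the pools finitely many units that neither give nor receive spillovers.

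None of these changes alters a surviving spillover or creates a nonzero one.

## Symmetric Spillovers: A Special Case

Suppose there is a total cost function $\Gamma$ with $F(x\mid S)=\Gamma(S+x)-\Gamma(S)$. Then $s_S(x,y)=s_S(y,x)$, and spillovers are nonnegative exactly when $\Gamma$ is submodular. Shared set-up costs are the leading example. Here one can compare a set of units with its union and intersection with another set, as in [3, 9], and those results would lead one to expect the rule to work.

In general no such $\Gamma$ exists. If $x$ teaches more about $y$ than $y$ teaches about $x$, even the undiscounted bill depends on the order of extraction. The question is how much asymmetry, or interference, can be admitted.

## Solving the Reciprocal Case

Call a system *reciprocal* if

$$s_S(x,y)\ \ge\ \alpha\,s_S(y,x) \tag{3}$$

for every state $S$ and every ordered pair of distinct available units. Applying (3) twice gives $s\ge\alpha^2s$, so reciprocal spillovers are nonnegative. The permitted asymmetry is one period's interest.

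Say that a system *acts as a single pool* if it has a policy with the following property. Whatever independent pools are adjoined, some optimal joint policy draws the system's units in the order given by that policy, possibly stopping short.

**Theorem 1.** *Under certainty and constant demand, the following are equivalent.*

*(a) The system is reciprocal.*

*(b) In every variant, a policy is optimal if and only if it obeys the rule.*

*(c) In every variant, some optimal policy obeys the rule.*

*(d) Every variant acts as a single pool.*

By (d), a failure of reciprocity is more than a defect of formula (2). For suitable own costs, the best order inside the region then depends on the cost of unrelated outside supplies. When reciprocity holds, each region can be planned separately.

**Corollary.** *Let a system consist of mutually independent reciprocal regions. Choose any optimal policy for each region standing alone, and replace the region by one pool with that policy's cost sequence. Weitzman's rule for these independent pools yields an optimal policy for the whole system.*

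As an application, let pools be grouped into fields, fields into regions, and so on up a tree. Each unit has an arbitrary own cost. In addition, every group $G$ charges $g_G(m)$ for its next unit when $m$ units have been taken from the group as a whole. Assume that $g_G$ is nonincreasing, as with common overhead or common learning. Spillovers are then symmetric and nonnegative.

Work upward from the pools. At a group $G$, each subgroup has already been replaced by a single pool. Merge these pools by Weitzman's rule, and add $g_G(m)$ to term $m$ of the merged sequence. When $G$ stands alone, the present value of its charges is the same for all policies. By the corollary, the merged order is therefore optimal for $G$, and it can serve as a single pool at the next level. The whole hierarchy is solved with one application of the original rule per group. (For general reciprocal systems, no efficient method of evaluating $\Phi$ is claimed.)

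Under uncertainty, the rule chooses a contingent program minimizing expected discounted cost divided by expected discounted duration. For independent pools this remains optimal [4, 5]. The extension in Theorem 1 does not carry over.

**Theorem 2.** *Let a reciprocal system have a nonzero spillover, and let $0<p<1$. There is a variant with the following property. If extracting one designated inserted unit reveals, with probability $1-p$, that the rest of its pool is dry, then no optimal policy obeys the rule.*

## The Loss in the General Case

Now let the unit consumed in position $t$ carry a discount weight $w_t$, where $w_0>w_1>\cdots$ and $w_t\to w_\infty=0$. These weights describe demand and interest together. We continue to call $t$ the date. The ratios $w_{t+1}/w_t$ are nondecreasing if, for example, demand does not fall and the interest rate does not rise.

A program of length $n\le\infty$ begun at date $t$ receives the index

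$$\frac{\sum_{j<n}w_{t+j}F(x_j\mid S_j)}{w_t-w_{t+n}}. \tag{4}$$

The rule repeatedly carries out a program of least index. (For nonnegative costs a minimizer exists, by lower semicontinuity.) When $w_t=\alpha^t$, the index is $\Psi/(1-\alpha)$, so the rule is unchanged.

For $0\le\theta<1$, let $R_\theta$ be the root greater than one of

$$(1+\theta)R_\theta=2+\ln R_\theta, \tag{5}$$

and put $R=R_0=3.146\ldots$.

**Theorem 3.** *Let there be infinitely many units, and let costs and spillovers be nonnegative.*

*(a) For any weights as above, every policy obeying the rule costs at most $R$ times the optimum.*

*(b) If the pools are independent and $w_{t+1}/w_t$ is nondecreasing, the least index is always attained by a program within one pool.*

*(c) The constant $R$ cannot be lowered, even for two pools in the setting of (b).*

Thus, in Weitzman's own model with nonnegative costs and growing demand, pools can still be appraised one at a time, and the worst-case ratio is exactly $R$.

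Nonnegativity of spillovers cannot be dropped. Let one pool consist of a free unit $x$. Let another begin with a unit $y$ costing 1 and be free thereafter. The rule takes $x$ first, however much this raises the cost of $y$.

Partial reciprocity gives partial protection.

**Theorem 4.** *Let $w_t=\alpha^t$, let costs and spillovers be nonnegative, and suppose that $s_S(x,y)\ge\theta s_S(y,x)$ throughout.*

*(a) If $0<\theta\le\alpha$, every policy obeying the rule costs at most $\alpha/\theta$ times the optimum.*

*(b) For each $\theta\in[0,1)$, the supremum of the cost ratio over all $\alpha$ and all such systems with two pools and infinitely many units is at least $R_\theta$.*

Taking $\theta=0$ shows that $R$ is also the exact worst case for nonnegative spillovers under constant demand. For $0<\theta<1$ we have not determined the exact worst case, although the bounds are close near $\theta=1$. At $\theta=0.9$ it lies between $1.105$ and $1.112$.

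## The Basic Splitting Property

A *schedule* at $S$ is a finite feasible sequence from $S$ whose units are assigned strictly increasing nonnegative integer dates $t(x)$. Gaps are allowed. Its cost is $C(P)=\sum_j\alpha^{t(x_j)}F(x_j\mid S_j)$.

We repeatedly use summation by parts in the following form. If all partial sums of a finite sequence $e_j$ are nonnegative, and $m_j$ is nonnegative and nonincreasing, then $\sum_jm_je_j\ge0$. Taking $e_j=\alpha^j[F(x_j\mid S_j)-\Phi(S)]$ and $m_j=\alpha^{t(x_j)-j}$ shows that every schedule at $S$ satisfies

$$C(P)\ \ge\ \Phi(S)\sum_{x\in P}\alpha^{t(x)}. \tag{6}$$

Let $A\supseteq S$ be another state. Split $P$ in two, keeping all dates. The units in $A$ form a schedule $P'$ at $S$, and the others form a schedule $P''$ at $A$. The basic property of a reciprocal system is

$$C(P)\ \ge\ C(P')+C(P''). \tag{7}$$

In the split, the units of $P'$ lose the help they received from the others, while the units of $P''$ gain help from all of $A$. We match each loss with a gain.

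Let $x_1,\ldots,x_m$ be the units of $P'$. Continue with the remaining units $x_{m+1},\ldots,x_r$ of $A\setminus S$ in a feasible order, and give these the date $\infty$, with $\alpha^\infty=0$. Let $y_1,y_2,\ldots$ be the units of $P''$. Put

$$S_{a,b}=S\cup\{x_1,\ldots,x_a\}\cup\{y_1,\ldots,y_b\}.$$

Call $(a,b)$ a *crossing* if $t(y_b)<t(x_a)$. At a crossing, $S_{a-1,b-1}$ is a state at which both $x_a$ and $y_b$ are available. Indeed, the predecessors of any $x$ belong to $S$ or are earlier $x$'s. The predecessors of $y_1,\ldots,y_b$ belong to $S$ or occur earlier in $P$, and any $x$ among them has index below $a$. In what follows, the spillovers of a crossing are evaluated at this state.

If $P$ takes $x_a$ after exactly $b'$ of the $y$'s, telescoping gives

$$F(x_a\mid S_{a-1,b'})=F(x_a\mid S_{a-1,0})-\sum_{b\le b'}s(y_b,x_a).$$

If $P$ takes $y_b$ after exactly $a'$ of the $x$'s, then

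$$F(y_b\mid S_{a',b-1})=F(y_b\mid S_{r,b-1})+\sum_{a>a'}s(x_a,y_b).$$

Discount and add. The result is

$$C(P)=C(P')+C(P'')+H-L, \tag{8}$$

where, summing over crossings,

$$H=\sum\alpha^{t(y_b)}s(x_a,y_b),\qquad L=\sum\alpha^{t(x_a)}s(y_b,x_a).$$

At every crossing $t(x_a)\ge t(y_b)+1$. By (3) and the nonnegativity of spillovers, $H\ge L$ term by term. This proves (7).

## Proof of Optimality

We prove that (a) implies (b) and (d) in Theorem 1. Variants inherit reciprocity, so it suffices to treat the given system. The method is to bound actual costs from below by fixed charges, in the spirit of Weber [10].

Fix a policy $\pi^*$ obeying the rule, with blocks $B_1,B_2,\ldots$. Let $A_{k-1}$ be the state at which $B_k$ begins, and let $\lambda_k=\Phi(A_{k-1})$. Then $\lambda_k\le\lambda_{k+1}$, since otherwise $B_k$ followed by $B_{k+1}$ would have stationary cost below $\lambda_k$.

Assign the charge $\lambda(x)=\lambda_k$ to each $x\in B_k$, and the charge $\sup_k\lambda_k$ to each unit that $\pi^*$ never extracts. Every schedule from the initial state satisfies

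$$C(P)\ \ge\ \sum_{x\in P}\alpha^{t(x)}\lambda(x). \tag{9}$$

To see this, split $P$ at $A_1$, split the remainder at $A_2$, and continue through $A_{k-1}$. Applying (7) to each split and (6) to each piece gives

$$C(P)\ge\sum_{x\in P}\alpha^{t(x)}\min\{\lambda(x),\lambda_k\}.$$

Take $k$ to be the last block, or let $k\to\infty$. This gives (9), which extends to infinite schedules because costs are bounded.

Let $\lambda_t^*$ be the charge of the unit that $\pi^*$ extracts at date $t$. Block by block, the cost of $\pi^*$ is exactly $\sum_t\alpha^t\lambda_t^*$. This policy lists units in nondecreasing order of charge, and no omitted unit has a lower charge than a listed one. For any policy $\pi=(x_t)$, therefore,

$$\Delta_T=\sum_{t<T}[\lambda(x_t)-\lambda_t^*]\ge0\quad\text{for all }T.$$

(If there are finitely many units, $\Delta_T=0$ from exhaustion onward.) By (9),

$$C(\pi)-C(\pi^*)\ \ge\ \sum_{T\ge1}(\alpha^{T-1}-\alpha^T)\Delta_T\ \ge\ 0. \tag{10}$$

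So $\pi^*$ is optimal.

Conversely, let $\pi$ be optimal. Then (10) forces $\lambda(x_t)=\lambda_t^*$ at every date. If all these charges equal $\lambda_1$, the whole of $\pi$ has stationary cost $\lambda_1$ and is a single block.

Otherwise, let $T$ be the first date with $\lambda_T^*>\lambda_1$. The first $T$ units of either policy are exactly the units of charge $\lambda_1$. Both policies thus reach the same state at $T$, and optimality requires that $\pi$ reach it at no greater cost. Hence the first $T$ units of $\pi$ form a program of stationary cost $\lambda_1$. The rest of $\pi$ is optimal from the state reached, and the argument can be repeated. This proves (b).

For the corollary, the chosen policy of each region obeys the rule by (b), and so defines blocks and charges. Any joint policy induces a schedule in each region. By (9), its cost is at least the discounted sum of its charges.

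Now merge the regional policies by always carrying out the pending block of least charge. The merged policy costs exactly its discounted charges. It lists them in nondecreasing order, and omits no unit whose charge is below one that it lists. By the argument of (10), it is optimal.

This policy respects each region's chosen order. Imposing those orders therefore costs nothing, and any optimal policy for the resulting independent pools is optimal overall. This proves the corollary. A single pool is trivially reciprocal, so (d) follows.

## Proof of Necessity

Clearly (b) implies (c). It remains to show that (c) and (d) both fail if (a) does. Suppose that at some state

$$u=s_S(x,y),\qquad v=s_S(y,x),\qquad u<\alpha v.$$

Start at $S$, discard all remaining units except $x$ and $y$, and set the initial cost of $x$ to zero. Choose $\varepsilon>0$ with $(1-\alpha)\varepsilon<\alpha(\alpha v-u)$.

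If $v>0$, set the initial cost of $y$ to $\alpha v+\varepsilon$. The policy $(y,x)$ costs $\varepsilon$. The policy $(x,y)$ costs $\alpha(\alpha v+\varepsilon-u)$, which is more.

If $v\le0$, set the initial cost of $y$ to $\varepsilon$, and insert a free unit $z$ after $y$. The policy $(y,z,x)$ costs $\varepsilon-\alpha^2v$. The only policy beginning with $x$ costs $\alpha(\varepsilon-u)$, which is again more.

In both cases every optimal policy begins with $y$. Yet every program beginning with $y$ has positive cost, while $(x)$ costs nothing. The rule begins with $x$, and (c) fails.

Next, adjoin to this variant an unlimited independent pool of constant cost $q$. Relative to using that pool alone, a joint policy costs $\sum\alpha^t(F-q)$, summed over the units it takes from the variant.

Let $q>0$ be smaller than the stationary cost of every program of the variant beginning with $y$. By summation by parts, the sum is nonnegative for any schedule beginning with $y$. Taking only $x$, at once, gives $-q$. So every optimal joint policy draws $x$ first among the variant's units.

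If $q$ is very large, an optimal joint policy exhausts the variant without interruption before using the new pool. It does so in an optimal order, and so draws $y$ first. No one order serves both values of $q$, and (d) fails. This completes the proof of Theorem 1.

For Theorem 2, label a pair with nonzero spillovers so that $v\ge u>0$. Then $v>\alpha u$. Again keep only $x$ and $y$, and give them initial costs $-M$ and $b$. Insert before $x$ a unit $z$ costing

$$Z=p\alpha[M-\alpha(b-u)].$$

After $z$ is extracted, $x$ proves to exist with probability $p$.

The program "take $z$; on success take $x$ and then $y$; on failure stop" has expected cost zero. The programs beginning with $y$ have expected costs $b$, $b+\alpha Z$ and

$$E=b+\alpha Z-p\alpha^2(M+v)=(1-p\alpha^3)b-p\alpha^2(v-\alpha u).$$

The last of these is a complete policy. Since $E$ is increasing in $b$ and vanishes at a positive value of $b$, we can choose $b>0$ with $0<E<(1-p)\alpha b$. For large $M$ all three costs are positive, so the rule begins with $z$.

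There are two complete policies beginning with $z$. The one that takes $x$ before $y$ on success costs $(1-p)\alpha b$. The other costs $p\alpha(1-\alpha)M$ plus a term independent of $M$. For large $M$ both exceed $E$, which proves Theorem 2.

(Negative costs are inessential in these examples. Adding one constant to every unit's cost changes neither the rule nor the ranking of complete policies.)

## Proof of the Loss Bounds

We begin with Theorem 3(a). Let $\pi=(x_i)$ be any policy, and let $c_i$ be its cost at date $i$. Suppose the rule begins a block of index $I$ at date $t$, in state $A$.

Take $\tau>t$, and delete the members of $A$ from $x_0,\ldots,x_{\tau-1}$. What remains is a program at $A$. (Comparison with such a union is also the starting point in [7].) Each remaining $x_i$ costs at most $c_i$, because spillovers are nonnegative. At most $t$ units were deleted, so $x_i$ is extracted no earlier than $\max\{t,i\}$, and the program supplies every date from $t$ through $\tau-1$. Hence

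$$I\,(w_t-w_\tau)\le\sum_{i<\tau}\min\{w_t,w_i\}\,c_i. \tag{11}$$

For $0<\xi\le w_0$, let $I(\xi)$ be the index of the block occupying the dates $[t,t')$ for which $w_{t'}<\xi\le w_t$. By (4), the rule's total cost is $\int_0^{w_0}I(\xi)\,d\xi$.

In (11), take $\tau$ to be the first date with $w_\tau\le\xi/R$. Dividing by $w_t$ and using $\xi\le w_t$ gives

$$\Big(1-\frac1R\Big)I(\xi)\le\sum_{i:\ \xi<Rw_i}\min\{1,w_i/\xi\}\,c_i.$$

Now integrate, noting that

$$\int_0^{Rw_i}\min\{1,w_i/\xi\}\,d\xi=w_i(1+\ln R)=w_i(R-1).$$

The rule's cost is at most $R\sum_iw_ic_i$, as claimed.

For Theorem 3(b), let $I\ge0$ be the least index of a one-pool program at date $t$. Consider any finite program. Suppose that it takes from a given pool units costing $f_0,f_1,\ldots$, at dates $t_j\ge t+j$. Put

$$\beta_j=\frac{w_{t+j+1}}{w_{t+j}},\qquad \beta_j'=\frac{w_{t_j+1}}{w_{t_j}}\ \ge\ \beta_j.$$

It suffices to prove

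$$\sum_jw_{t_j}[f_j-I(1-\beta_j')]\ge0. \tag{12}$$

Adding (12) over pools shows that the program's index is at least $I$, and infinite programs follow by taking limits.

Define $D_j=\beta_0\cdots\beta_{j-1}$, with $D_0=1$, and balances $Q_0=I$, $Q_{j+1}=(Q_j-f_j)/\beta_j$. Telescoping gives

$$\sum_{j<n}D_j[f_j-I(1-\beta_j)]=D_n(I-Q_n). \tag{13}$$

The left side is nonnegative by the definition of $I$, so $Q_n\le I$.

Define $D_j'$ and $Q_j'$ in the same way from the $\beta_j'$. By induction, $Q_j'\le\max\{Q_j,0\}$. Indeed, if $Q_j'\le f_j$, then $Q_{j+1}'\le0$. Otherwise $0<Q_j'-f_j\le Q_j-f_j$, and $\beta_j'\ge\beta_j$ gives $Q_{j+1}'\le Q_{j+1}$.

Thus $Q_n'\le I$, and the primed version of (13) is nonnegative for every $n$. The multipliers $w_{t_j}/D_j'$ are nonincreasing, so summation by parts yields (12).

For Theorem 4(a), put $\eta=\theta/\alpha\le1$. In (8) we now have $H\ge\eta L$. Also $L\le C(P')$, since $C(P')-L$ is what the units of $P'$ cost within $P$. Therefore

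$$C(P)\ge\eta\,C(P')+C(P'').$$

Charges are nonnegative, so the proof of (9) gives that inequality with its right side multiplied by $\eta$. The comparison of charges in (10) then shows that every policy costs at least $\eta\,C(\pi^*)$.

## The Worst Cases

In both remaining constructions, the rule keeps choosing a stopgap because the arrears on a better alternative have grown too large.

Fix $\theta\in[0,1)$ and $1<\rho<R_\theta$. By (5), $\theta R_\theta=2+\ln R_\theta-R_\theta<1$. Moreover,

$$1+h-\theta R_\theta\ge R_\theta(1-e^{-h})\quad\text{for all }h\ge0,$$

because the difference is convex in $h$ and has minimum zero at $h=\ln R_\theta$.

Choose $\beta<1$ with $\beta R_\theta>\rho$, and put $\sigma=(1-\theta\rho)\beta/(1-\beta)$. Taking $h=-j\ln\beta$, and using $1-\beta\ge-\beta\ln\beta$, we obtain

$$\frac{j+\sigma}{1-\beta^j}\ \ge\ \frac{\beta R_\theta}{1-\beta}\ >\ \frac{\rho}{1-\beta}\qquad(j\ge1). \tag{14}$$

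Choose integers $J>\rho/(1-\beta)$ and $K>J$. Define

$$a_0=\frac1{1-\beta},\qquad a_l=\beta^{-l}\quad(1\le l\le K),\qquad b_l=\rho\beta^{-l}\quad(0\le l\le K).$$

Note that $\beta^k\sum_{l\le k}a_l=1/(1-\beta)$ for every $k\le K$. All costs below are discounted to date zero. A further integer $N$ will tend to infinity with $K$ fixed.

*Constant demand.* Let $\alpha=\beta^{1/N}$ and $\gamma=\alpha^{K+1}$, so that $\gamma\to1$. The first pool consists of research units $r_0,\ldots,r_K$. The second consists of segments $0,\ldots,K$, each of $N$ units except the last, which is infinite. Only the opening unit $o_l$ of a segment has a cost.

The unit $o_l$ costs $b_l$ before $r_l$ is extracted, and nothing afterwards. The unit $r_l$ costs $a_l$ before $o_l$ is extracted, and $a_l-\theta b_l\ge(1-\theta\rho)a_l$ afterwards. The hypotheses of Theorem 4 hold.

Suppose that exactly the first $k\le K-J$ segments have been extracted, and no research. Taking segment $k$ has index $\beta^{-k}\rho/(1-\beta)$. We claim that, for large $N$, no program has a lower index.

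Consider a program that opens $j$ segments. It takes each of its units $o_l$ by date $lN+K+1$. Each opened segment contributes at least $\gamma$ to the cost, through either $o_l$ or an earlier $r_l$. If segment $K$ is opened, the index is thus at least $\beta^{-k}\gamma J$, which suffices. Otherwise the denominator in (4) is at most $\beta^k(1-\gamma\beta^j)$, and there are three cases.

1. The program contains no research. It costs $\rho j$, and its denominator is at most $\beta^k(1-\beta^j)\le\beta^kj(1-\beta)$.

2. It contains research but pays for every opening. Its cost is at least $\gamma\rho j+\gamma\beta^K(1-\theta\rho)a_0$. The second term stays away from zero, so its index exceeds that of segment $k$ for large $N$. This includes the case $j=0$.

3. Some opening is free. Let $o_e$ be the first such opening. The units $r_0,\ldots,r_e$ precede it and together cost at least $\gamma(1+\sigma)$. Each other opened segment adds at least $\gamma$. The total is at least $\gamma(j+\sigma)$, and (14) applies.

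There are finitely many pairs $(k,j)$, so one large $N$ serves for all. A policy obeying the rule therefore takes segments $0,\ldots,K-J$ without research, and costs at least $\rho(K-J+1)$.

Taking each $r_l$ just before $o_l$ costs at most

$$\sum_{l=0}^K\beta^la_l=K+\frac1{1-\beta}. \tag{15}$$

Letting $K\to\infty$ and then $\rho\to R_\theta$ proves Theorem 4(b).

*Growing demand.* Take $\theta=0$ and $w_0=1$. Divide the dates into epochs $0,\ldots,K$. Epoch $l<K$ has $N^{l+1}$ dates, and epoch $K$ never ends. During epoch $l$, let $w_{t+1}/w_t=\beta^{1/N^{l+1}}$. These ratios are nondecreasing.

There are two independent pools, each divided into segments of the same lengths as the epochs. The opening unit of segment $l$ costs $a_l$ in the first pool and $b_l$ in the second. All other units are free.

Suppose that only the first $k\le K-J$ segments of the second pool have been extracted. By Theorem 3(b), we need compare only one-pool programs. Within the second pool, segment $k$ is best, as before.

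If the first pool is started now, the weight at the opening of its segment $l$ tends to $\beta^{\max\{k,l\}}$ as $N\to\infty$. A program ending before segment $k$ has cost at least $\beta^ka_0$ and a denominator tending to zero. A program ending in segment $k+j-1$ has limiting cost

$$\frac1{1-\beta}+j-1=j+\sigma.$$

Its limiting denominator is at most $\beta^k(1-\beta^j)$, unless it reaches segment $K$, in which case the denominator is at most $\beta^k$ and $j>J$. By (14) and the choice of $J$, segment $k$ of the second pool is preferred for large $N$.

The rule again spends at least $\rho(K-J+1)$, while using the first pool from the outset costs (15). Letting $K\to\infty$ and $\rho\to R$ proves Theorem 3(c).
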